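\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\hOm}{\widehat{\Om}}
\newcommand{\hSig}{\widehat{\Sig}}
\newcommand{\Del}{\bm{\Delta}}
\newcommand{\X}{\mb{X}}
\newcommand{\Y}{\mb{Y}}
\newcommand{\Samp}{\mb{S}}
\newcommand{\W}{\mb{W}}
\newcommand{\D}{\mb{D}}
\newcommand{\R}{\mb{R}}
\newcommand{\Pj}{\mb{P}}
\newcommand{\Q}{\mb{Q}}
\newcommand{\F}{\mb{F}}
\newcommand{\Lm}{\mb{L}}
\newcommand{\M}{\mb{M}}
\newcommand{\T}{\mb{T}}
\newcommand{\J}{\mb{J}}
\newcommand{\Id}{\mb{I}}
\newcommand{\PLL}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\KL}{\textup{KL}}
\newcommand{\tr}{\textup{tr}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

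\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Global Optimality of Cold-Started Cyclic Descent for\\ $l_0$ Sparse Inverse Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marjanovic and Hero minimize the $l_0$ penalized Gaussian log-likelihood by cyclic descent from a diagonal matrix. They prove convergence to some local minimizer under two assumptions on the iterates. However, practically every sparse graph carries a local minimizer, and the objective is unbounded below when there are fewer samples $n$ than variables $p$. We prove that the algorithm, unchanged, finds the right one. Suppose the precision matrix has bounded condition number and $s$ edges, with bounded degrees and weights bounded away from zero. Then order $\sqrt{s}\log p$ samples suffice for the iterates to converge, with high probability, to the maximum likelihood estimator on the true graph. This matrix is the only fixed point, and the global minimizer, among all matrices with up to order $n^2/\log^2p$ edges. No warm start, incoherence condition or constraint on the iterates is used, and $n$ may be far smaller than both $p$ and $s$. The general theorem allows hubs and weak edges. A graph with two hubs shows that its sample size condition is sharp up to the logarithm, whatever the initialization.
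\end{abstract}

\section{Introduction}

Covariance selection \cite{Dempster} describes $p$ jointly Gaussian variables by a graph whose edges are the non-zero off-diagonal entries of the precision matrix $\Om$. The most direct way to estimate a sparse graph is to add to the negative log-likelihood a fixed price for each non-zero entry. This gives the $l_0$ \textbf{P}enalized \textbf{L}og-\textbf{L}ikelihood (\textbf{PLL}). Its convex relaxation, the $l_1$-PLL \cite{FHT}, is easier to minimize. But its graph recovery guarantees need an incoherence condition \cite{RWRY}, and without one it can select the wrong graph however it is tuned and however large the sample is \cite{Meinshausen}.

Marjanovic and Hero \cite{MH} asked whether the $l_0$ penalty does better. They proposed a \textbf{C}yclic \textbf{D}escent (\textbf{CD}) algorithm, started at a diagonal matrix, and it performed well in simulations, also with fewer samples than variables. They proved that it converges to a local minimizer, assuming that the iterates are bounded and that they behave well near ties.

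That theorem does not explain the simulations. As in least squares \cite{Nikolova}, the \textbf{M}aximum-\textbf{L}ikelihood (\textbf{ML}) estimator on any graph is a local minimizer of the $l_0$-PLL, so local optimality says nothing about the selected graph. Boundedness is also a real issue, because for $n<p$ the objective has infimum $-\infty$.

In this paper we determine where the algorithm goes. Let $\Om$ have $s$ edges, smallest edge magnitude $\omega_{\min}$ and any fixed condition number. For a class of graphs that includes bounded degree, planar and preferential attachment graphs, we show that
\begin{equation}
n\geq C\,\frac{\sqrt{s}\,\log p}{\omega_{\min}^2} \label{headline}
\end{equation}
samples suffice for CD, suitably tuned, to converge to the ML estimator on the true graph. That limit is the global minimizer of the $l_0$-PLL over nearly the largest class of sparse matrices on which a minimizer can exist. Neither assumption of \cite{MH} is needed. For a connected graph of bounded degree, (\ref{headline}) allows $p$ to be almost as large as $n^2$. If some edges are too weak for (\ref{headline}), we still obtain convergence and a risk bound. We also give an example in which no fixed point has the true graph unless (\ref{headline}) holds up to the logarithm.

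Earlier statistical results for $l_0$ type likelihood criteria mainly concern exhaustive search \cite{FD,SPZ}. For instance, \cite{FD} proves consistency over decomposable graphs when $n\gg(p+s)\log p$. For continuous non-convex penalties, \cite{LF} shows that a good local minimizer exists. The method of \cite{FXZ} reaches the oracle estimator from a consistent initial estimator, under $l_\infty$ operator norm bounds on the covariance and the inverse Hessian. The analysis of \cite{LW} covers all stationary points, but uses a side constraint and a penalty of bounded concavity, which excludes $l_0$. A forward-backward method with refitting is studied in \cite{JJR} through restricted convexity and smoothness conditions, and related graph growing schemes appear in \cite{BGS}. For non-convex coordinate descent, \cite{HM,Lauga} prove convergence to stationary points, and \cite{XKST} proves asymptotic optimality of the objective value for Bayesian networks. We know of no earlier result that identifies the limit of the algorithm of \cite{MH}. Methods that abandon the joint likelihood can recover bounded degree graphs from order $\log p$ samples \cite{MB,CLL}. Our subject is the likelihood itself.

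Two ideas are taken from sparse regression: sparse stationary points may be unique \cite{ZZ}, and descent may keep the iterates sparse \cite{ZLZ}. There they rest on restricted strong convexity. Here that property fails, since the loss grows only linearly in the large eigenvalues of its argument. The usual bound on the noise then handles only order $n/\log p$ false edges, which would force $n\gtrsim s\log p$. Our main tool, Proposition \ref{prop}, handles order $n^2/\log^2p$ false edges. It uses the observation that a sparse matrix of low rank is described by a few of its columns, which we learned from \cite{GRW}. We make this observation stable at every spectral scale by the column selection theorem of \cite{CNW}, which builds on \cite{BSS}.

Section \ref{sec notation} fixes notation. Section \ref{sec problem} identifies the global minimizer, Section \ref{sec algorithm} treats the fixed points, and Section \ref{sec convergence} treats the iterates. Section \ref{sec hubs} gives the lower bound and Section \ref{sec conclusion} concludes. The proofs are in the appendices.

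\section{Notation} \label{sec notation}

For a matrix $\X=[x_{ij}]$, the spectral, Frobenius and nuclear norms are $\|\X\|$, $\|\X\|_F$ and $\|\X\|_*$. The largest entry magnitude is $\|\X\|_{\max}$, and $\|\X\|_0$ counts the non-zero entries. We write $\ip{\X}{\Y}=\tr(\X^T\Y)$ and $\J_{ij}=\mb{e}_i\mb{e}_j^T+\mb{e}_j\mb{e}_i^T$, and $\Ind(\cdot)$ is the indicator function. The graph of a symmetric $\X$ has edge set $E(\X)=\{\{i,j\}:i\neq j,\ x_{ij}\neq0\}$. As in \cite{MH}, the Kullback-Leibler loss is
\[
\KL(\X,\X')=\tr(\X'^{-1}\X)-\log\det(\X'^{-1}\X)-p .
\]
For a matrix $\M$ with singular values $\sigma_i$ we put
\[
h(\M)=\sum_i\min(\sigma_i^2,\sigma_i).
\]
The letters $c$ and $C$ denote positive constants that depend only on the number $\kappa$ in (B1) below and may change from line to line.

\section{The $l_0$ Penalized Log-Likelihood Problem} \label{sec problem}

Let $p\geq3$. Let $\mb{z}_1,\dots,\mb{z}_n$ be independent $N(\mb{0},\Sig)$ vectors, $\Om=\Sig^{-1}=[\omega_{ij}]$, and $\Samp=\frac1n\sum_l\mb{z}_l\mb{z}_l^T=[s_{ij}]$. For symmetric $\X\succ0$ the $l_0$-PLL is
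\begin{equation}
\PLL(\X)=f(\X)+\lam\|\X\|_0,\qquad f(\X)=-\log\det\X+\tr(\Samp\X). \label{PLL}
\end{equation}
Each edge therefore costs $2\lam$.

Put $E=E(\Om)$ and $s=\max(|E|,1)$. Let $\V$ be the space of symmetric matrices supported on $E$ and the diagonal, and let $\Pi$ be the orthogonal projection onto $\V$. The \emph{oracle estimator} $\hOm$ is the minimizer of $f$ over the positive definite elements of $\V$, and $\hSig=\hOm^{-1}$. Let $\rho\geq1$ be the spectral norm of the zero-one matrix $[\Ind(\omega_{ij}\neq0)]$. We assume the following, where $C_0$ is a large constant depending only on $\kappa$.

\vspace{1mm}
\noindent\textbf{(B1)} $\kappa^{-1}\Id\preceq\Om\preceq\kappa\Id$.

\vspace{1mm}
\noindent\textbf{(B2)} $\displaystyle C_0\,\frac{\sqrt{s}\,\log p}{n}\leq\lam\leq\frac{1}{C_0\rho^2}$.
\vspace{1mm}

An edge of $E$ is \emph{weak} if $|\omega_{ij}|<\sqrt{C_0\lam}$, and \emph{strong} otherwise. We write $w$ for the number of weak edges.

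\begin{remark} \label{rem size}
There is a $\lam$ that satisfies (B2) and has $w=0$ as soon as
\begin{equation}
n\geq C_0^2\,\sqrt{s}\,\log p\cdot\max(\omega_{\min}^{-2},\rho^2). \label{size}
\end{equation}
By (B1), every degree is at most $\kappa^2/\omega_{\min}^2$. So if the edges can be oriented with out-degrees at most $g$, then $\rho\leq1+2\kappa\sqrt{g}/\omega_{\min}$. For bounded $g$, (\ref{size}) thus reduces to (\ref{headline}). This covers bounded degree graphs, planar graphs and the preferential attachment graphs simulated in \cite{MH}.
\end{remark}

\begin{theorem} \label{thm global}
There are $C_0,c_0>0$, depending only on $\kappa$, with the following property. Under (B1) and (B2) there is an event $\Ev$, of probability at least $1-p^{-2}$ and not depending on $\lam$, on which $\hOm$ exists. If $w=0$, then on $\Ev$ we have $E(\hOm)=E$ and
\begin{equation}
\PLL(\X)\geq\PLL(\hOm)+\tfrac12\KL(\X,\hOm)+\lam\,|E(\X)\triangle E| \label{growth}
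\end{equation}
for every $\X\succ0$ with at most $c_0n^2/\log^2p$ edges.
\end{theorem}

\textit{Proof.} See Appendix B.

\vspace{1mm}
The same $C_0$, $c_0$ and $\Ev$ are used in Theorems \ref{thm fixed}--\ref{thm time}.

\begin{remark}
Some limit on the number of edges is unavoidable. If $p>n$, then $\Samp$ has a null vector $\mb{v}$ with at most $n+1$ non-zeros, and $\PLL(\Id+t\mb{v}\mb{v}^T)\to-\infty$ as $t\to\infty$. So no minimizer exists once $n(n+1)/2$ edges are allowed. Theorem \ref{thm global} comes within a factor of order $\log^2p$ of this limit.
\end{remark}

\section{The Algorithm and its Fixed Points} \label{sec algorithm}

\subsection{The Algorithm}

Fix any cyclic order of the $N=p(p+1)/2$ positions $(i,j)$ with $i\leq j$. A \emph{sweep} consists of $N$ consecutive updates.

\noindent\rule{\columnwidth}{0.04cm}\\
\textbf{The CD Algorithm of \cite{MH}}
\begin{enumerate}
\item[(1)] Set $\X^0=\textup{diag}(1/s_{11},\dots,1/s_{pp})$.
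\item[(2)] Take the next position $(i,j)$. Obtain $\X^{k+1}\succ0$ from $\X^k$ by minimizing $\PLL$ exactly over $x_{ij}=x_{ji}$.
\item[(3)] Increase $k$ by one and return to (2).
\end{enumerate}
\vspace{-2mm}
\rule{\columnwidth}{0.04cm}

Closed formulas for step (2) and a rule for ties are given in \cite{MH}. Our results hold for any tie rule. The algorithm is given no bound on the number of edges or on the eigenvalues.

\subsection{The Fixed Points}

We call $\X\succ0$ a \emph{fixed point} if no change at a single position lowers $\PLL$. It is convenient to work with a larger set. Call $\X\succ0$, with inverse $\Y$, \emph{stable} if
\begin{itemize}
\item[(i)] $y_{ij}=s_{ij}$ on the diagonal and on $E(\X)$,
\item[(ii)] $|y_{ij}-s_{ij}|\leq13\kappa\sqrt\lam$ at all other positions,
\item[(iii)] $|x_{ij}|\geq\sqrt\lam/(13\kappa)$ on $E(\X)$.
\end{itemize}
Define
\[
K=c_0\lam n^2/\log^2p .
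\]

\begin{theorem} \label{thm fixed}
Assume (B1) and (B2). On $\Ev$, every fixed point is stable, and every stable $\X$ with at most $K$ edges satisfies
\begin{equation}
\KL(\X,\hOm)\leq C\lam w,\qquad \KL(\X,\Om)\leq C\big(\|\Pi(\Samp-\Sig)\|_F^2+\lam w\big). \label{fixed bound}
\end{equation}
If $w=0$, then $\hOm$ is a fixed point, and it is the only one with at most $K$ edges.
\end{theorem}

\textit{Proof.} See Appendix B.

\vspace{1mm}
Thus, when $w=0$, exactly one of the local minimizers with at most $K$ edges survives exact minimization over single entries.

\section{Convergence Analysis} \label{sec convergence}

It remains to show that the iterates stay in the region covered by Theorem \ref{thm fixed}, and that they settle there. This is our main result.

\begin{theorem} \label{thm main}
Assume (B1) and fix $\lam$ satisfying (B2). Almost surely on $\Ev$, the CD algorithm has the following properties.
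\begin{itemize}
\item[(a)] The iterates stay in a compact set of positive definite matrices and have at most $\min(K,Cs/\lam)$ edges.
\item[(b)] The graph $E(\X^k)$ changes finitely many times, and $\X^k$ converges to a fixed point $\X^\bullet$.
\item[(c)] If $w=0$, then $\X^\bullet=\hOm$, and $E(\X^k)=E$ for all large $k$.
\end{itemize}
Moreover,
\begin{equation}
\mathbb{E}\big[\KL(\X^\bullet,\Om)\,\Ind(\Ev)\big]\leq C\Big(\frac{p+s}{n}+\lam w\Big). \label{risk}
\end{equation}
\end{theorem}

\textit{Proof.} See Appendix B.

\vspace{1mm}
Part (a) proves assumption (A1) of \cite{MH}, and part (b) removes the need for their (A2). When $w=0$, the bound (\ref{risk}) has the parametric order of a known graph, with no factor $\log p$.

The proof has three parts. First, Proposition \ref{prop} shows that false edges cannot pay for themselves while there are at most $K$ of them. The diagonal start has an excess loss of order $s$ at most, which is too little to buy $K$ edges. Since edges enter one at a time, the iterates cannot cross to the region where $\PLL$ is unbounded (Lemma \ref{lem barrier}). Second, a graph that changed infinitely often would force $\Samp$ into a null set (Lemma \ref{lem ties}). Third, a sweep that makes little progress on an unchanged graph ends near a stable point (Lemma \ref{lem quiet}).

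The third step gives a stopping rule. To bound the running time as well, we allow a \emph{margin} $\mu\in[0,\lam]$: an update that creates an edge is carried out only if it lowers $\PLL$ by at least $\mu$. The original algorithm has $\mu=0$.

\begin{theorem} \label{thm time}
Assume (B1) and (B2), and let $0<\delta\leq c\lam p^{-14}$. Run CD with margin $\mu$. Stop after the first sweep that leaves the graph unchanged and lowers $\PLL$ by at most $\delta$. On $\Ev$, the output has the same graph as a stable matrix that satisfies (\ref{fixed bound}), and is within Frobenius distance $Cp^5\sqrt\delta$ of it. In particular, its graph is $E$ if $w=0$. If $\mu>0$, at most $Cp(\delta^{-1}+\mu^{-1})$ sweeps are performed.
\end{theorem}

\textit{Proof.} See Appendix B.

\begin{remark}
Since $\lam\geq1/n$, any inverse polynomial margin gives exact recovery in polynomially many sweeps when $w=0$. We have not optimized the exponents. For $\mu=0$ we prove that the rule stops almost surely on $\Ev$, but we do not bound the number of sweeps.
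\end{remark}

\section{A Graph with Two Hubs} \label{sec hubs}

The factor $\sqrt s$ in (\ref{size}) cannot be removed, even by a better initialization. Let $p=m+2$ and define $\Om$ by
\begin{equation}
\mb{z}^T\Om\mb{z}=2z_1^2+2z_1z_2+2z_2^2+\sum_{k=3}^{p}\Big(z_k-\frac{z_1-z_2}{\sqrt m}\Big)^2. \label{hub}
\end{equation}
The terms in $z_1z_2$ cancel. So the vertices $1$ and $2$ are joined to all the others but not to each other. The eigenvalues of $\Om$ are $1$, $3$ and $2\pm\sqrt3$, so (B1) holds with $\kappa=4$. Also $s=2m$, $\omega_{\min}=m^{-1/2}$ and $\rho=1+\sqrt{2m}$. By Theorem \ref{thm main} and (\ref{size}), CD recovers this graph from order $m^{3/2}\log m$ samples.

\begin{theorem} \label{thm hub}
There are absolute constants $c',C'>0$ with the following property. Let $m\to\infty$ with $C'm\log m\leq n\leq c'm^{3/2}$. Then, with probability tending to one, there is no $\lam>0$ for which a fixed point has the graph of (\ref{hub}).
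\end{theorem}

\textit{Proof.} See Appendix B.

\vspace{1mm}
The cause is a bias of the Neyman--Scott type \cite{NS}. Each common neighbour of the hubs contributes about $1/n$ to their estimated interaction, and these contributions add up. A minimizer of $\PLL$ over the matrices with at most $K'>s$ edges would be a fixed point if it had the true graph, so such a minimizer fails too. On this family, exhaustive search can save at most a logarithmic factor in samples over cold-started CD.

\section{Conclusion} \label{sec conclusion}

We have shown that cyclic descent from a diagonal matrix solves the sparse $l_0$-PLL problem globally and recovers the graph, with a sample size that grows like the square root of the number of edges. The result needs no incoherence condition. It therefore includes models on which the $l_1$ penalty is inconsistent, and for graph recovery it answers the question of \cite{MH} in the affirmative. We have not treated tuning parameters between $\log p/n$ and $\sqrt s\log p/n$, which would be preferable when many edges are weak.

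\section*{Appendix A}

We collect the standard facts that are used in the proofs.

\vspace{1mm}
\emph{Changing one entry.} Let $\X\succ0$, $\Y=\X^{-1}$ and $i\neq j$. The non-zero eigenvalues of $\Y\J_{ij}$ are $\tau_\pm=y_{ij}\pm\sqrt{y_{ii}y_{jj}}$, so
\begin{equation}
f(\X+t\J_{ij})-f(\X)=2ts_{ij}-\sum_\pm\log(1+t\tau_\pm). \label{line}
\end{equation}
If $y_{ii},y_{jj}\leq3\kappa$ and $|t|\leq1/(12\kappa)$, then $|t\tau_\pm|\leq\frac12$. Hence $\X+t\J_{ij}\succ0$ and
\begin{equation}
f(\X+t\J_{ij})-f(\X)\leq2t(s_{ij}-y_{ij})+36\kappa^2t^2. \label{line bound}
\end{equation}

\emph{Curvature.} We have
\begin{equation}
f(\X)=f(\X')+\ip{\Samp-\X'^{-1}}{\X-\X'}+\KL(\X,\X'). \label{bregman}
\end{equation}
Since $u-\log(1+u)\geq\frac14\min(u^2,|u|)$ for $u>-1$,
\begin{equation}
\KL(\X,\X')\geq\tfrac14h\big(\X'^{-1/2}(\X-\X')\X'^{-1/2}\big). \label{KL h}
\end{equation}
Splitting the spectrum of a symmetric $\Del$ at magnitude one gives $\Del=\Del'+\Del''$ with $\|\Del'\|_F^2+\|\Del''\|_*=h(\Del)$. Therefore
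\begin{equation}
|\ip{\T}{\Del}|\leq\|\T\|_F\sqrt{h(\Del)}+\|\T\|\,h(\Del),\qquad \|\Del\|_F\leq\sqrt{h(\Del)}+h(\Del). \label{h dual}
\end{equation}

\emph{Small gradients.} Let $\X$ lie in a linear space of symmetric matrices, with $a\Id\preceq\X\preceq b\Id$. Suppose the projection of $\Samp-\X^{-1}$ onto that space has Frobenius norm $g<a/(16b^2)$. On the Frobenius ball of radius $a/2$ about $\X$, the Hessian of $f$ is at least $1/(4b^2)$. So $f$ has a unique minimizer $\X^*$ on the space, and
\begin{equation}
\|\X^*-\X\|_F\leq8b^2g. \label{perturb}
\end{equation}

\emph{Concentration.} Put $\W=\Samp-\Sig$. Under (B1), the Hanson--Wright inequality \cite{RV} shows that for every fixed $\M$ and $v>0$, with probability at least $1-2e^{-v}$,
\begin{equation}
|\ip{\W}{\M}|\leq C\big(\|\M\|_F\sqrt{v/n}+\|\M\|\,v/n\big). \label{HW}
\end{equation}

\emph{Column selection} \cite{CNW}. If $\|\mb{B}\|\leq1$ and $\|\mb{B}\|_F^2\leq k$, where $k\geq1$, then there is a non-negative diagonal matrix $\bm\Gamma$, with at most an absolute constant times $k$ non-zero entries, such that
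\begin{equation}
\|\mb{B}\bm\Gamma\mb{B}^T-\mb{B}\mb{B}^T\|\leq\tfrac12. \label{CNW}
\end{equation}

\section*{Appendix B}

We will fix a small $\eps\in(0,1]$, then a small $c_0$, and then a large $C_0$, all depending only on $\kappa$. The constants $c$ and $C$ do not depend on these three, except in (\ref{fixed bound}) and (\ref{risk}). Put
\[
\nu=\frac{\log p}{n},\qquad\eta=\rho\sqrt s\,\nu,\qquad\theta=\sqrt{C_0\lam}.
\]
Then (B2) gives
\begin{equation}
\nu\leq\lam/C_0,\qquad\rho\sqrt\nu\leq1/C_0,\qquad\eta\leq\sqrt\lam/C_0,\qquad\rho\theta\leq1,\qquad\lam\leq\tfrac14. \label{small}
\end{equation}
Note also that $\|\T\|\leq\rho\|\T\|_{\max}$ for $\T\in\V$, and that each column of $\Om$ has at most $\rho^2$ non-zeros.

Let $\D\in\V$ be the solution of $\Pi(\Sig\D\Sig)=-\Pi\W$, and put
\[
\R=\W+\Sig\D\Sig,\qquad\text{so that}\quad\Pi\R=\mb{0}.
\]
The matrix $\D$ is a linear function of $\Pi\W$, and $\|\D\|_F\leq\kappa^2\|\Pi\W\|_F$ by (B1). So each entry of $\W$, $\D$ and $\R$ has the form $\ip{\W}{\M}$ with $\|\M\|_F\leq C$. By (\ref{HW}), with probability at least $1-p^{-3}$,
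\begin{equation}
\|\W\|_{\max},\ \|\D\|_{\max},\ \|\R\|_{\max}\leq C\sqrt\nu,\qquad\|\D\|\leq C\rho\sqrt\nu. \label{entries}
\end{equation}
In particular, $1/(2\kappa)\leq s_{ii}\leq2\kappa$ for all $i$.

\begin{lemma} \label{lem oracle}
If (\ref{entries}) holds, then $\hOm$ exists and has spectrum in $[1/(2\kappa),2\kappa]$. Moreover,
\[
\|\hOm-\Om\|_{\max}\leq\theta/2,\qquad\|\hOm-\Om\|_F\leq C\|\Pi\W\|_F,\qquad\Samp-\hSig=\R+\R',
\]
where $\Pi\R'=\mb{0}$ and $\|\R'\|_F\leq C\eta$.
\end{lemma}

\textit{Proof.} An isolated vertex $i$ of the true graph forms its own block in $\Sig$, $\D$ and $\hOm$, and $\widehat\omega_{ii}=1/s_{ii}$. Row $i$ of $\R'$ is then zero, and $|\widehat\omega_{ii}-\omega_{ii}|\leq C|[\W]_{ii}|$. So we may discard the isolated vertices. The elements of $\V$ then have at most $4s$ non-zeros, and $\|\D\|_F\leq C\sqrt{s\nu}$.

Put $\X_1=\Om+\D$. The resolvent identity gives
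\[
\Samp-\X_1^{-1}=\R-\Sig\D\X_1^{-1}\D\Sig .
\]
The last term has Frobenius norm at most $C\|\D\|\|\D\|_F\leq C\eta$. Since $\Pi\R=\mb{0}$, (\ref{perturb}) shows that $\hOm$ exists and that $\|\hOm-\X_1\|_F\leq C\|\D\|\|\D\|_F\leq C\eta$. The stated bounds follow from (\ref{small}) and (\ref{entries}). Finally, $\Pi(\Samp-\hSig)=\mb{0}$ gives $\Pi\R'=\mb{0}$. \qed

\vspace{2mm}
The next lemma applies (\ref{CNW}) after the rescaling used for ridge leverage scores \cite{CMM}.

\begin{lemma} \label{lem columns}
Let $\Lm$ be any matrix, and let $t$ range over $1,2,4,\dots$. There are orthogonal projections $\Pj_1\succeq\Pj_2\succeq\Pj_4\succeq\cdots$, with $\Pj_t$ projecting onto the span of $k_t$ columns of $\Lm$, such that
\[
\|(\Id-\Pj_t)\Lm\|\leq t,\qquad\sum_tt\,k_t\leq Ch(\Lm).
\]
\end{lemma}

\textit{Proof.} Let $\sigma_i$ be the singular values of $\Lm$, and put $r_t=\sum_i\min(1,\sigma_i^2/t^2)$. If $\|\Lm\|\leq t$, select no columns at level $t$. Otherwise $r_t\geq1$, and we apply (\ref{CNW}) to $\mb{B}=(\Lm\Lm^T+t^2\Id)^{-1/2}\Lm$, which has $\|\mb{B}\|_F^2\leq r_t$. This gives
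\[
\Lm\Lm^T\preceq2\Lm\bm\Gamma\Lm^T+t^2\Id .
\]
Select the columns, at most $Cr_t$ in number, on which $\bm\Gamma$ is non-zero. Any $\mb{x}$ orthogonal to them has $\|\Lm^T\mb{x}\|\leq t\|\mb{x}\|$.

Let $\Pj_t$ project onto the span of all columns selected at levels $u\geq t$. Then
\[
\sum_tt\,k_t\leq C\sum_uu\,r_u=C\sum_i\sum_u\min(u,\sigma_i^2/u)\leq Ch(\Lm),
\]
as required. \qed

\vspace{2mm}
We can now prove the key estimate. Its right side does not involve the number of true edges.

\begin{proposition} \label{prop}
Let $\rho\sqrt\nu\leq\eps\leq1$. With probability at least $1-p^{-2}$, (\ref{entries}) holds and
\begin{equation}
|\ip{\R}{\Del}|\leq C\eps\,h(\Del)+C\nu|A|/\eps \label{key}
\end{equation}
for every symmetric $\Del\succeq-2\kappa\Id$ for which $A=E(\Del)\setminus E$ has at most $\eps^4/\nu^2$ elements.
\end{proposition}

\textit{Proof.} Put $d=\eps^2/\nu$ and $H=|A|/d$. Then
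\[
d\geq\rho^2,\qquad d\log p=\eps^2n,\qquad H\leq d,\qquad\nu|A|=\eps^2H .
\]
Since $\Pi\R=\mb{0}$, (\ref{entries}) shows that every symmetric $\M$ with $E(\M)\subseteq E\cup A$ satisfies
\begin{equation}
|\ip{\R}{\M}|\leq C\eps\sqrt H\,\|\M\|_F. \label{trivial}
\end{equation}
Together with (\ref{h dual}), this proves (\ref{key}) when $H\leq1$. So let $H>1$.

\vspace{1mm}
\emph{Step 1: Reduction.} It suffices to prove $|\ip{\R}{\Del}|\leq C\eps H$ when $h(\Del)\leq H$. Indeed, if $h(\Del)>H$, choose $u\in(0,1)$ with $h(u\Del)=H$, and note that $H\leq uh(\Del)$.

Next, round the entries of $\Del$ to the nearest multiples of $p^{-2}$. This changes $\ip{\R}{\Del}$ by at most $C\eps$, and each singular value by at most $1/p$. So it suffices to treat the deterministic set $\mathcal{D}_A$ of symmetric matrices with entries in $p^{-2}\mathbb{Z}$ such that
\[
E(\Del)\subseteq E\cup A,\qquad\Del\succeq-3\kappa\Id,\qquad h(\Del)\leq3H .
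\]
Their entries are bounded by $3H\leq3p^2$. At most $p^{Cd}$ vectors have such entries and at most $2d$ non-zeros. Let $\mathcal{P}_k$ be the set of projections onto spans of $k$ of these vectors. Then $|\mathcal{P}_k|\leq p^{Ckd}$.

\vspace{1mm}
\emph{Step 2: Decomposition.} Let $U$ be the set of vertices that meet more than $d$ edges of $A$. Then $|U|\leq2H\leq2d$. For $\Del\in\mathcal{D}_A$ write
\[
\Del=\Del_{UU}+\F+\F^T+\Lm ,
\]
where $\Del_{UU}$, $\F$ and $\Lm$ are the blocks $U\times U$, $U\times U^c$ and $U^c\times U^c$, padded with zeros. Passing to a submatrix does not increase singular values. Hence $h(\Lm)\leq3H$ and $\|\Del_{UU}\|_*\leq3H+|U|\leq5H$.

Each column of $\Lm$ has at most $d+\rho^2\leq2d$ non-zeros. For each $\Del$, fix projections as in Lemma \ref{lem columns}. Then $\Pj_t\in\mathcal{P}_{k_t}$ and $\sum_ttk_t\leq CH$. Put $\Q_t=\Pj_t-\Pj_{2t}$ for $t\geq1$. Put $\Q_{1/2}=\Id_{U^c}-\Pj_1$, where $\Id_{U^c}$ is the coordinate projection onto $U^c$. These projections are mutually orthogonal and sum to $\Id_{U^c}$, and $\|\Q_t\Lm\|\leq2t$ for all $t\geq\frac12$. So for every $\mb{x}$,
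\[
\mb{x}^T\Lm\mb{x}\leq2\sum_{t,u}\min(t,u)\|\Q_t\mb{x}\|\|\Q_u\mb{x}\|\leq C\sum_tt\|\Q_t\mb{x}\|^2,
\]
because the matrix $[\min(t,u)/\sqrt{tu}]$ has bounded row sums. Thus the block $U^c\times U^c$ of $\Del+3\kappa\Id\succeq0$ is at most $C\sum_tt\Q_t$. Replace the block by this upper bound, and take the trace of the Schur complement. This gives
\begin{equation}
\sum_{t\geq1/2}\frac{\|\F\Q_t\|_F^2}{t}\leq C\big(\tr\Del_{UU}+3\kappa|U|\big)\leq CH. \label{schur}
\end{equation}

We now split $\Del=\Del_{\textup{core}}+\M_1+\M_2+\M_2^T$, where
\[
\Del_{\textup{core}}=\Del_{UU}+\F\Pj_1+\Pj_1\F^T+\Pj_1\Lm\Pj_1,\qquad\M_1=\Lm-\Pj_1\Lm\Pj_1,\qquad\M_2=\F\Q_{1/2}.
\]
The singular values of $(\Id-\Pj_1)\Lm$ are at most one, and at most those of $\Lm$. The matrix $\M_2$ has rank at most $2H$. With (\ref{schur}), these facts give
\begin{equation}
\|\M_1\|\leq2,\qquad\|\M_1\|_F+\|\M_2\|_F\leq C\sqrt H,\qquad\|\M_2\|_*\leq CH. \label{remainders}
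\end{equation}

\vspace{1mm}
\emph{Step 3: The core.} Let $\W_{U\cdot}$ consist of the rows of $\W$ in $U$. We claim that, with probability at least $1-p^{-3}$,
\begin{equation}
\|\W_{UU}\|\leq C\eps,\qquad\|\Pj\W\Pj\|_*\leq C\eps k,\qquad\|\W_{U\cdot}\Pj\|_F\leq C\eps\sqrt k \label{three}
\end{equation}
for all sets $U$ with $|U|\leq2d$, all $1\leq k\leq Cd$ and all $\Pj\in\mathcal{P}_k$.

For the first bound, apply (\ref{HW}) with $v=Cd\log p$ to the matrices $\mb{x}\mb{x}^T$, where $\mb{x}$ runs over a $\frac14$-net of the unit sphere of $\mathbb{R}^U$.

For the second, note that $\|\Pj\W\Pj\|_*$ is the maximum of $\ip{\W}{\M}$ over symmetric $\M=\Pj\M\Pj$ with $\|\M\|\leq1$. This set has a $\frac12$-net in the spectral norm with at most $5^{k^2}$ points, each of Frobenius norm at most $\sqrt k$. Apply (\ref{HW}) with $v=Ckd\log p=C\eps^2kn$.

For the third, regress on the variables in $U$. That is, write $\mb{z}_l=\mb{A}\mb{z}_{l,U}+\bm\zeta_l$, where $\|\mb{A}\|\leq\kappa^2$ and $\bm\zeta_l$ is independent of $\mb{z}_{l,U}$. Then
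\begin{equation}
\W_{U\cdot}=\W_{UU}\mb{A}^T+\mb{Z}_U,\qquad\mb{Z}_U=\frac1n\sum_l\mb{z}_{l,U}\bm\zeta_l^T. \label{regress}
\end{equation}
Condition on values of the $\mb{z}_{l,U}$ for which $\|\W_{UU}\|\leq C\eps$. The first term of (\ref{regress}) then has spectral norm at most $C\eps$. The second is a centered Gaussian matrix whose covariance operator has norm at most $C/n$. So $\|\mb{Z}_U\Pj\|_F^2\leq C(|U|k+v)/n$ with probability at least $1-e^{-v}$. Again take $v=Ckd\log p$. In each of the three cases a union bound completes the proof of (\ref{three}).

Now fix $\Del\in\mathcal{D}_A$. The matrix $\Pj_1\Lm\Pj_1$ is the sum over $t\geq1$ of
\[
\Pj_t\Lm\Pj_t-\Pj_{2t}\Lm\Pj_{2t}=\Q_t\Lm\Pj_t+\Pj_{2t}\Lm\Q_t .
\]
This term has norm at most $4t$, and its row and column spaces lie in the range of $\Pj_t$. By (\ref{three}), (\ref{schur}) and the Cauchy--Schwarz inequality,
\begin{align*}
|\ip{\W}{\Pj_1\Lm\Pj_1}|&\leq C\eps\sum_{t\geq1}tk_t\leq C\eps H,\\
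|\ip{\W}{\F\Pj_1}|&\leq C\eps\sum_{t\geq1}\sqrt{k_t}\,\|\F\Q_t\|_F\leq C\eps\Big(\sum_{t\geq1}tk_t\Big)^{1/2}\Big(\sum_{t\geq1}\frac{\|\F\Q_t\|_F^2}{t}\Big)^{1/2}\leq C\eps H .
\end{align*}
Also $|\ip{\W}{\Del_{UU}}|\leq\|\W_{UU}\|\|\Del_{UU}\|_*\leq C\eps H$. Hence
\begin{equation}
|\ip{\W}{\Del_{\textup{core}}}|\leq C\eps H\qquad\text{for all $A$ and all }\Del\in\mathcal{D}_A. \label{core}
\end{equation}

\vspace{1mm}
\emph{Step 4: A small net.} Given $A$ and $\Pj_1$, the core lies in a linear space of dimension at most $(k_1+|U|)^2\leq CHd$, and its Frobenius norm is at most $Cp^2$. Cover this ball by Frobenius balls of radius one. Classify the elements of $\mathcal{D}_A$ by $\Pj_1$ and by a ball that contains the core. There are at most $p^{CHd}=p^{C|A|}$ classes.

Choose a non-random representative $\Del^\circ\in\mathcal{D}_A$ of each class. By (\ref{remainders}), any $\Del$ in that class has $\|\Del-\Del^\circ\|_F\leq C\sqrt H$. Then (\ref{trivial}) gives $|\ip{\R}{\Del-\Del^\circ}|\leq C\eps H$. So only the representatives remain.

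\vspace{1mm}
\emph{Step 5: The representatives.} Fix one, call it $\Del$, and take $v=C|A|\log p=C\eps^2Hn$. Inequalities (\ref{HW}) and (\ref{remainders}) give $|\ip{\W}{\M_1}|\leq C\eps H$. By (\ref{regress}) and the Gaussian tail bound,
\[
|\ip{\W}{\M_2}|\leq C\eps\|\M_2\|_*+C\|\M_2\|_F\sqrt{v/n}\leq C\eps H .
\]
With (\ref{core}), these two bounds give $|\ip{\W}{\Del}|\leq C\eps H$.

It remains to bound $\ip{\Sig\D\Sig}{\Del}$. Split $\Del=\Del'+\Del''$ with $\|\Del'\|_F^2\leq3H$ and $\|\Del''\|_*\leq3H$. The contribution of $\Del''$ is at most $C\|\D\|H\leq C\eps H$. Since $\D$ is a linear function of $\Pi\W$, we have $\ip{\Sig\D\Sig}{\Del'}=\ip{\W}{\T}$ for a non-random $\T\in\V$ with $\|\T\|_F^2\leq CH$. The entries of $\T$ of magnitude above $1/\rho$ have total magnitude at most $\rho\|\T\|_F^2$. By (\ref{entries}) they contribute at most $C\rho\sqrt\nu H\leq C\eps H$. The other entries form a matrix of spectral norm at most one, which contributes at most $C\eps H$ by (\ref{HW}).

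For each representative, this step fails with probability at most $6e^{-v}$, apart from the failure of (\ref{entries}) or (\ref{three}). For each size $a$ there are at most $p^{2a}$ sets $A$, with at most $p^{Ca}$ representatives each. So the total failure probability is at most $p^{-3}$ if the constant in $v$ is large. Since $3p^{-3}\leq p^{-2}$, the proof is complete. \qed

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm global}:} Let $\Ev$ be the event of Proposition \ref{prop}, for the $\eps$ fixed below. The hypothesis of the proposition holds by (\ref{small}) if $C_0\geq1/\eps$. By Lemma \ref{lem oracle}, $\hOm$ exists on $\Ev$. For $\X\succ0$ put
\[
\Del=\X-\hOm,\qquad A=E(\X)\setminus E,\qquad h=h(\Del),\qquad B=\KL(\X,\hOm).
\]
Lemma \ref{lem oracle} and (\ref{KL h}) give $\Del\succeq-2\kappa\Id$ and
\begin{equation}
h\leq16\kappa^2B. \label{h B}
\end{equation}
The term $\ip{\R'}{\Del}$ vanishes if $A=\emptyset$. In general, (\ref{h dual}) bounds its magnitude by $(\eps+C\eta)h+C\eta^2/\eps$. Add this to (\ref{key}), and fix $\eps$ small enough in terms of $\kappa$. For $c_0\leq\eps^4$ and large $C_0$ we obtain
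\begin{equation}
|\ip{\Samp-\hSig}{\Del}|\leq\tfrac14B+C_1\big(\nu|A|+\eta^2\Ind(A\neq\emptyset)\big)\qquad\text{if }|E(\X)|\leq c_0/\nu^2, \label{noise}
\end{equation}
where $C_1=C/\eps$. By (\ref{small}), the last term is at most $\lam|A|$. So (\ref{bregman}) gives
\begin{equation}
f(\X)-f(\hOm)\geq\tfrac34B-\lam|A|\qquad\text{if }|E(\X)|\leq c_0/\nu^2. \label{f growth}
\end{equation}

Next let $M$ be the set of strong edges that are absent from $E(\X)$, and put $\ell=2\sum_{\{i,j\}\in M}|\widehat\omega_{ij}|$. Then $\ell\geq\theta|M|$ by Lemma \ref{lem oracle}. Let $\T$ have entries $-\theta\,\textup{sgn}(\widehat\omega_{ij})$ on $M$ and zeros elsewhere. Then $\|\T\|\leq\rho\theta\leq1$, and (\ref{h dual}) gives
\[
\theta\ell=\ip{\T}{\Del}\leq\theta\sqrt{2|M|h}+h\leq\tfrac12\theta^2|M|+2h .
\]
Therefore
\begin{equation}
\theta^2|M|\leq\theta\ell\leq4h. \label{missed}
\end{equation}
So far we have not used $w=0$.

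If $w=0$, then $E(\hOm)=E$ by Lemma \ref{lem oracle}, and $E(\X)\triangle E=A\cup M$. By (\ref{f growth}),
\[
\PLL(\X)-\PLL(\hOm)\geq\tfrac34B+\lam|A|-2\lam|M| .
\]
By (\ref{missed}) and (\ref{h B}), $3\lam|M|\leq12h/C_0\leq B/4$. This proves (\ref{growth}). \qed

\vspace{2mm}
The next lemma turns optimality at one position into the bounds (ii) and (iii), with some room to spare.

\begin{lemma} \label{lem entry}
Let $\lam\leq\frac14$, $\X\succ0$, $\Y=\X^{-1}$ and $i\neq j$, and suppose $y_{ii},y_{jj}\leq3\kappa$.
\begin{itemize}
\item[(a)] If $x_{ij}=0$ and no change at $(i,j)$ lowers $\PLL$ by more than $\lam$, then $|y_{ij}-s_{ij}|\leq12\kappa\sqrt\lam$.
\item[(b)] If $x_{ij}\neq0$ and no change at $(i,j)$ lowers $\PLL$, then $y_{ij}=s_{ij}$ and $|x_{ij}|\geq\sqrt\lam/(6\kappa)$.
\end{itemize}
\end{lemma}

\textit{Proof.} (a) A change at $(i,j)$ lowers $f$ by at most $3\lam$. Apply (\ref{line bound}) with $t=\pm\sqrt\lam/(6\kappa)$. This gives $2|t||s_{ij}-y_{ij}|\leq4\lam$.

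(b) The penalty is locally constant, so the derivative $2(s_{ij}-y_{ij})$ of $f$ vanishes. Suppose $|x_{ij}|<\sqrt\lam/(6\kappa)$. By (\ref{line bound}), deleting the edge raises $f$ by at most $\lam$. It also saves $2\lam$, which is a contradiction. \qed

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm fixed}:} At a fixed point, optimality at the diagonal positions gives $y_{ii}=s_{ii}\leq2\kappa$. So it is stable by Lemma \ref{lem entry}.

Let $\X$ be stable with at most $K=c_0\lam/\nu^2$ edges, and keep the notation of the proof of Theorem \ref{thm global}. Since $\ip{\hSig-\Y}{\Del}=B+\KL(\hOm,\X)$,
\begin{equation}
B\leq\ip{\Samp-\Y}{\Del}-\ip{\Samp-\hSig}{\Del}. \label{basic}
\end{equation}
By (i), only the true edges that are absent from $\X$ contribute to the first term. A weak edge has $|\widehat\omega_{ij}|\leq3\theta/2$. So (ii), (\ref{missed}) and (\ref{h B}) give
\begin{equation}
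\ip{\Samp-\Y}{\Del}\leq13\kappa\sqrt\lam\,(\ell+3\theta w)\leq\frac{52\kappa h}{\sqrt{C_0}}+39\kappa\sqrt{C_0}\,\lam w\leq\tfrac14B+39\kappa\sqrt{C_0}\,\lam w. \label{first}
\end{equation}

By (iii), $\|\Del\|_F^2\geq\lam|A|/(13\kappa)^2$. So (\ref{h dual}) and (\ref{h B}) give $B\geq cq$, where
\[
q=\min\big(\lam|A|,\sqrt{\lam|A|}\big).
\]
On the other hand, $\nu|A|\leq\lam|A|/C_0$ by (\ref{small}), and $\nu|A|\leq\sqrt{c_0\lam|A|}$ because $|A|\leq K$. Also $\eta^2\Ind(A\neq\emptyset)\leq q/C_0^2$. For small $c_0$ and large $C_0$, the last term of (\ref{noise}) is therefore at most $B/4$. Thus $|\ip{\Samp-\hSig}{\Del}|\leq B/2$. Now (\ref{basic}) and (\ref{first}) give $B\leq156\kappa\sqrt{C_0}\,\lam w$, which is the first bound in (\ref{fixed bound}).

The second bound follows from the identity
\[
\KL(\X,\Om)=B+\KL(\hOm,\Om)+\ip{\Sig-\hSig}{\Del}.
\]
Indeed, by Lemma \ref{lem oracle} and (\ref{h dual}), the last two terms are at most $C(\|\Pi\W\|_F^2+h)$.

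If $w=0$, the first bound forces $\X=\hOm$. By (B2),
\begin{equation}
K\geq c_0C_0^2\,s/\lam, \label{K large}
\end{equation}
so $s+1\leq K$ for large $C_0$. Theorem \ref{thm global} then shows that $\hOm$ is a fixed point. \qed

\vspace{2mm}
Three lemmas on the iterates remain. The first two hold on $\Ev$ for every margin $\mu\in[0,\lam]$.

\begin{lemma} \label{lem barrier}
Put $G=\min(2s,p)\log(4\kappa^2)$. For all $k$,
\[
|E(\X^k)|\leq K,\qquad\tfrac34\KL(\X^k,\hOm)+\lam|E(\X^k)|\leq G,\qquad\PLL(\X^0)-\PLL(\X^k)\leq G .
\]
\end{lemma}

\textit{Proof.} Since $\tr(\Samp\X^0)=\tr(\Samp\hOm)=p$,
\[
f(\X^0)-f(\hOm)=\sum_i\log s_{ii}+\log\det\hOm\leq G .
\]
Here isolated vertices contribute zero, and the other diagonal entries and eigenvalues are at most $2\kappa$.

Suppose $|E(\X^k)|\leq K$, which is true for $k=0$. Descent gives $f(\X^k)+2\lam|E(\X^k)|\leq f(\X^0)$. Combining this with (\ref{f growth}) gives the second inequality, and (\ref{f growth}) also gives the third. An update creates at most one edge. So $|E(\X^{k+1})|\leq G/\lam+1\leq K$, by (\ref{K large}) with $C_0$ large. This completes the induction. \qed

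\begin{lemma} \label{lem quiet}
Suppose a sweep leaves the graph unchanged and lowers $\PLL$ by at most $\delta\leq c\lam p^{-14}$. Let $\X$ be its last iterate. Then the ML estimator $\X^*$ on the graph $E(\X)$ exists and is stable. It satisfies $E(\X^*)=E(\X)$ and $\|\X-\X^*\|_F\leq Cp^5\sqrt\delta$.
\end{lemma}

\textit{Proof.} Each position is visited once, so no update in the sweep creates or deletes an edge. An update from $\X'$ to $\X''\neq\X'$ therefore minimizes $f$ along its coordinate. By (\ref{bregman}), it lowers $\PLL$ by $\KL(\X',\X'')\leq\delta$. By (\ref{KL h}), the eigenvalues of $\X''^{-1}\X'$ are within $2\sqrt\delta$ of one. So, with $\gamma=Cp^2\sqrt\delta$, any two iterates of the sweep agree to within a factor $1\pm\gamma$ in the semidefinite order. The same is true of their inverses.

Just after $(i,i)$ is updated we have $y_{ii}=s_{ii}\leq2\kappa$. Hence $y_{ii}\leq3\kappa$ throughout the sweep, and each entry of the inverse varies by at most $C\gamma$. Apply Lemma \ref{lem entry} just after each off-diagonal update. For the last iterate this gives
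\[
|y_{ij}-s_{ij}|\leq C\gamma\ \text{ if }x_{ij}\neq0,\qquad|y_{ij}-s_{ij}|\leq12\kappa\sqrt\lam+C\gamma\ \text{ if }x_{ij}=0,
\]
and $|x_{ij}|\geq\sqrt\lam/(6\kappa)$ on $E(\X)$.

We have $\|\Y\|\leq\tr\Y\leq3\kappa p$. By Lemma \ref{lem barrier} and (\ref{h B}), $\|\X\|\leq Cp$. So (\ref{perturb}) applies with $g\leq Cp\gamma$. It gives $\|\X^*-\X\|_F\leq Cp^3\gamma$, and hence $\|(\X^*)^{-1}-\Y\|_F\leq Cp^5\gamma$. If the constant in the bound on $\delta$ is small, then $\X^*$ has the same graph as $\X$ and satisfies (ii) and (iii). Property (i) is its likelihood equation. \qed

\begin{lemma} \label{lem ties}
Let $\mu=0$ and fix $\lam$. Almost surely on $\Ev$, the graph changes only finitely many times.
\end{lemma}

\textit{Proof.} Otherwise some edge $e$ is created infinitely often. Consider the windows of $N$ consecutive updates that end with the creation of $e$. By Lemma \ref{lem barrier}, the iterates lie in a compact set of positive definite matrices, and the decrements of $\PLL$ tend to zero. Pass to a subsequence of windows along which the $N+1$ zero patterns are constant and the $N+1$ matrices converge to $\X_0^*,\dots,\X_N^*\succ0$.

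Let $F$ be the set of positions other than $e$ that are non-zero in some pattern. It contains the diagonal. A position $a\in F$ is updated exactly once in the window, say at time $j<N$. There are three cases.

$\mb{[C_1]}$: The entry is zero before the update and non-zero after it. The update minimizes $f$ along the coordinate, so $[(\X_j^*)^{-1}]_a=s_a$.

$\mb{[C_2]}$: The entry is non-zero both before and after. Again $[(\X_j^*)^{-1}]_a=s_a$. Also $f(\X_{j-1}^*)=f(\X_j^*)$, so $\X_{j-1}^*=\X_j^*$ by strict convexity.

$\mb{[C_3]}$: The entry is non-zero before and zero after. Before the update, no change at $a$ can raise the penalty. So no such change lowers $f$ by more than the actual decrement of $\PLL$. In the limit, $\X_{j-1}^*$ minimizes $f$ along the coordinate, and $[(\X_{j-1}^*)^{-1}]_a=s_a$.

In each case, the limiting entry at $a$ has a single value $\xi_a$ at all times at which the pattern is non-zero. So, given the patterns, $\X_0^*,\dots,\X_{N-1}^*$ are linear functions of $\bm\xi\in\mathbb{R}^F$. Each $s_a$ with $a\in F$ is then a smooth function of $\bm\xi$.

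For the last update, write $\X_N^*=\X_{N-1}^*+t\J_e$. Then $s_e=[(\X_N^*)^{-1}]_e$ is a smooth function of $(\bm\xi,t)$. The decrement of $\PLL$ vanishes in the limit, so $f(\X_{N-1}^*)-f(\X_N^*)=2\lam$. Use (\ref{line}) at $\X_{N-1}^*$, together with $2s_e=\sum_\pm\tau_\pm/(1+t\tau_\pm)$. The last equation becomes
\begin{equation}
\sum_\pm\Big\{\log(1+t\tau_\pm)-\frac{t\tau_\pm}{1+t\tau_\pm}\Big\}=2\lam. \label{tie}
\end{equation}
Here $\tau_\pm$ depend only on $\bm\xi$. A solution has $t\neq0$, so the derivative $t\sum_\pm\tau_\pm^2/(1+t\tau_\pm)^2$ of the left side does not vanish there. Hence (\ref{tie}) defines a Lebesgue null subset of $\mathbb{R}^{|F|+1}$. The vector $(s_a)_{a\in F\cup\{e\}}$ lies in the image of this set under a smooth map into $\mathbb{R}^{|F|+1}$. That image is a null set which depends only on $\lam$, $e$ and the patterns.

There are finitely many patterns, so it remains to check that this vector has a density. We use the vertex ordering familiar from ML thresholds \cite{GS}. Every edge in $F\cup\{e\}$ occurs in the first or the last pattern, so there are at most $2K<n^2/2$ of them. Hence no subgraph has minimum degree $n$ or more. The vertices can therefore be ordered so that each has at most $n-1$ earlier neighbours.

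Let $\mb{v}_i\in\mathbb{R}^n$ hold the observations of variable $i$. Given the earlier vectors, $\mb{v}_i$ is a non-degenerate Gaussian vector. The vectors of its earlier neighbours are almost surely linearly independent, and they span a proper subspace. So $\|\mb{v}_i\|^2$ and the inner products of $\mb{v}_i$ with these vectors have a joint conditional density. Induction along the ordering completes the proof. \qed

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm main}:} Part (a) follows from Lemma \ref{lem barrier}, since the sublevel sets of $\KL(\cdot,\hOm)$ are compact.

By Lemma \ref{lem ties}, the graph is eventually constant. The decrement over a sweep tends to zero. So Lemma \ref{lem quiet} shows that $\X^k$ converges to the ML estimator $\X^\bullet$ on the final graph, and that $\X^\bullet$ is stable and has exactly that graph. Each position is optimal just after it is updated. Since the graph does not change in the limit, this optimality passes to $\X^\bullet$. This proves (b).

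Part (c) follows from Theorem \ref{thm fixed}. So does (\ref{risk}), because $\mathbb{E}\|\Pi\W\|_F^2\leq2\kappa^2(p+2s)/n$. \qed

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm time}:} The statements about the output follow from Lemmas \ref{lem barrier} and \ref{lem quiet} and Theorem \ref{thm fixed}. The total decrease of $\PLL$ is at most $G\leq Cp$. So at most $G/\delta$ sweeps lower it by more than $\delta$, and at most $G/\mu$ updates create an edge. The initial graph is empty, so at most $G/\mu$ updates delete an edge. The rule therefore stops within $1+G/\delta+2G/\mu$ sweeps. \qed

\vspace{2mm}
\noindent\textbf{Proof of Theorem \ref{thm hub}:} Let $U=\{1,2\}$ and $\bm\beta=(1,-1)^T/\sqrt m$. By (\ref{hub}), $\mb{z}_U$ has precision matrix $\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. Given $\mb{z}_U$, the other variables are independent $N(\bm\beta^T\mb{z}_U,1)$. By (\ref{HW}), with probability tending to one,
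\[
\|\W\|_{\max}\leq C\sqrt{\log m/n}\leq C/\sqrt{C'm}.
\]
We work on this event.

Suppose that, for some $\lam$, a fixed point $\X$ has the true graph. Then $\X=\hOm$. For large $C'$, (\ref{perturb}) at $\Om$ gives $\|\X-\Om\|_F\leq1$, so $\|\X\|\leq5$. Hence some edge has $|x_{1k}|\leq5/\sqrt m$. By (\ref{line bound}), deleting this edge raises $f$ by at most $C/m$, and so $\lam\leq C/m$. Put $r=y_{12}-s_{12}$. Lemma \ref{lem entry}(a) gives
\begin{equation}
|r|\leq C/\sqrt m. \label{r small}
\end{equation}

For $|u|\leq|r|$ and $k\geq3$, define
\[
\Pj(u)=\Big(\Samp_{UU}+u\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]\Big)^{-1},\qquad\mb{b}_k(u)=\Pj(u)\Samp_{Uk},\qquad v_k(u)=s_{kk}-\Samp_{kU}\mb{b}_k(u),
\]
and put
\[
\Psi(u)=[\Pj(u)]_{12}+\sum_{k\geq3}\frac{b_{k1}(u)\,b_{k2}(u)}{v_k(u)} .
\]
The block of $\X$ on $U^c$ is diagonal, and $\Y$ agrees with $\Samp$ on the diagonal and the edges. So block inversion gives $\Psi(r)=x_{12}=0$. For large $m$, the matrix $\Pj(u)$ is bounded, $\|\Samp_{Uk}\|\leq C/\sqrt m$ and $v_k(u)\geq\frac12$. Each term of the sum therefore has derivative of magnitude at most $C/m$, and $|\Psi'(u)|\leq C$. By (\ref{r small}),
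\begin{equation}
|\Psi(0)|\leq C/\sqrt m. \label{Psi small}
\end{equation}

On the other hand, $\Psi(0)$ is built from least squares regressions and does not depend on $\lam$. Condition on the observations of the two hubs. Then $\mb{b}_k(0)\sim N(\bm\beta,\Pj(0)/n)$ and $nv_k(0)\sim\chi^2_{n-2}$, and all these variables are independent. The conditional mean of $\Psi(0)$ is
\[
[\Pj(0)]_{12}+\frac{n}{n-4}\Big(-1+\frac mn[\Pj(0)]_{12}\Big).
\]
When $\Pj(0)$ is bounded, each term of the sum has conditional variance at most $C/(mn)$. Since $[\Pj(0)]_{12}=1+O_P(n^{-1/2})$, we obtain
\[
\Psi(0)=m/n+O_P(n^{-1/2}).
\]
As $n\leq c'm^{3/2}=o(m^2)$, it follows that $\Psi(0)\geq m/(2n)\geq1/(2c'\sqrt m)$ with probability tending to one. For small $c'$ this contradicts (\ref{Psi small}). \qed

\end{document}
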